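# Limits of Approximating the Median Treatment Effect with Three or More Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Addanki and Bhandari showed that a two-arm experiment with $k$-ary outcomes can produce an estimate with about a $1/(2k-1)$ fraction of the individual treatment effects on each side of it, and that this is optimal. We call this fraction the *depth* of the estimate. Many causal contrasts, such as a factorial interaction or a comparison with two controls, involve $m\ge3$ potential outcomes. We determine how much of the guarantee survives for them, when the outcomes lie in an arbitrary known set of $k$ numbers.

Our main result is that, for every such contrast and every population size, the minimax expected depth is $\Theta_m(k^{-(m-1)})$. This rate is attained by observing one outcome of one individual and guessing that individual's other outcomes. In the worst case, therefore, no experiment, however large or adaptive, beats guessing by more than a factor depending on $m$. We also show that the depth attainable with high probability remains $1/(2k-1)$ for two arms but falls to $2^{-\Theta_m(k)}$ for three or more. For the standard contrasts we find the base of this exponential.

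## 1 Introduction

The median of the individual treatment effects describes what a treatment does to a typical person. Unlike the average effect, it depends on the joint distribution of the potential outcomes, while an experiment reveals only their marginals. For two arms, the bounds implied by the marginals are classical [Makarov, 1981; Fan and Park, 2010]. Addanki and Bhandari [2024] proposed judging an estimate by its rank among the individual effects. For outcomes in $\{0,\dots,k-1\}$, they proved that the optimal worst-case rank error is $\frac12-\frac1{2k-1}$. The margin over the trivial error $\frac12$ is thus inversely proportional to the number of outcome values.

Experiments often have more than two arms. A treatment may be compared with the average of two controls, giving the contrast $2y_1-y_2-y_3$. The interaction in a $2\times2$ factorial design is $y_{11}-y_{10}-y_{01}+y_{00}$. Averages of these contrasts are estimated just as in the two-arm case. We ask whether the theory for the median extends as well, assuming only that outcomes take one of $k$ known values.

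The closest work on three or more variables concerns heavy tails. Simons [1977] showed that the expectation of a sum of three non-integrable variables is not determined by their marginals. Following an example of Chen and Shepp [1983], Puccetti, Rigo, Wang and Wang [2019] studied *centers*, the constants to which variables with given marginals can sum. They proved that three Cauchy marginals have an interval of centers, and that discrete marginals have finitely many. Whitmeyer [2026] extended Simons's phenomenon to higher-order marginals. These examples need infinite support, since finitely supported marginals have at most one center. Our main construction is a quantitative counterpart with finite support: $k$ atoms per marginal make every point of an interval an approximate center, at resolution $k^{-(m-1)}$.

We address three questions.

> 1. **How much can an experiment learn about the median contrast?** With three or more arms, its worst-case expected depth is within a constant factor of that of a random guess.
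> 2. **What can be guaranteed with high probability?** Depth $1/(2k-1)$ is available for two arms, however the $k$ values are spaced. From three arms on, the optimal depth is exponentially small.
> 3. **How does the guarantee depend on the contrast?** For one treatment against $L$ controls, and for factorial contrasts on $2L$ arms, it is $L^{-(k-1)}$ up to a factor $O(k^2)$.

### 1.1 Technical Overview

After rescaling each arm, a contrast becomes a sum $x_1+\dots+x_m$. We use this form in the overview.

#### 1.1.1 Hiding Many Centers

An algorithm cannot distinguish joint distributions with the same marginals. Two such distributions only force it to fail half the time. To match the success probability of a guess, we need about $k^{m-1}$ of them, with sums concentrated at different places. This is of the order of the number of ways to complete one observed outcome to a full row, so the construction cannot waste atoms.

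Let $w$ be uniform on the multiples of $1/q$ in $[0,1)$. For shifts $s_1,\dots,s_{m-1}\in\frac1q\mathbb Z$, put
$$x_j=\alpha_j\,\big((w+s_j)\bmod 1\big)\quad(j<m),\qquad x_m=-(\alpha_1+\dots+\alpha_{m-1})\,w .$$
The marginals have $q$ atoms and do not depend on $s$. For suitable algebraic $\alpha_j$, the numbers $\alpha\cdot s$ with bounded $s$ approximate every $z\in[0,1]$ to within $O(q^{-(m-1)})$. The sum would equal $\alpha\cdot s$ were it not for the carries lost in reducing modulo 1.

#### 1.1.2 Repairing the Carries

The carries cannot all be repaired, because the marginals fix the mean of the sum. They can, however, be moved to very few individuals. We add a uniformly random counter to one arm, subtract it from the last arm, and let the first copy absorb the carries. This changes a marginal only when the counter overflows.

An individual whose counter overflows obtains the value it needs by an exchange with a much smaller subpopulation. That subpopulation repairs its own sum with a counter on a different arm, and the process continues down a tree. Three arms are needed here: one receives exchanges, one holds the counter, and one balances the sum.

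Repeating the same grid at every node would use too many atoms, so we coarsen it geometrically down the tree. The number of atoms is then $O(q)$. The subpopulations shrink fast enough that the weighted error is still $O(q^{-(m-1)})$.

#### 1.1.3 What Remains Identifiable

For high-probability guarantees, we replace the outcomes by scores of moderate size that preserve whether the contrast reaches a given threshold. The marginals determine the mean score, which limits how much two joint distributions can disagree about that threshold. Determinant bounds control the size of the scores.

### 1.2 Our Contributions

Let $c$ be a contrast on $m$ arms. Write $E_{n,k}(c)$ for the minimax expected depth with $n$ individuals and $k$ outcome values. Write $\Delta_k(c)$ for the depth that the marginals always certify, so that $\frac12-\Delta_k(c)$ is the worst-case *minimum median width* of Addanki and Bhandari. Section 2 gives the definitions.

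**Theorem 1.1 (Guessing Is Minimax Optimal).** *For every $m\ge3$ there is a constant $C_m$ such that, for every contrast $c$ on $m$ arms and all $n\ge1$ and $k\ge2$,*
$$\frac1{4k^{m-1}}\le E_{n,k}(c)\le\frac{C_m}{k^{m-1}} .$$
*The left inequality is achieved by an algorithm that uses a single observation.*

By Markov's inequality, every algorithm lands between the $\gamma$- and $(1-\gamma)$-quantiles with probability $O_m(\gamma^{-1}k^{-(m-1)})$ on some input. So the theorem constrains even algorithms whose error probability $\delta$ is close to 1. The two-arm lower bound of Addanki and Bhandari is informative only for $\delta<1/(2k)$.

**Theorem 1.2 (Tight Bounds for Certified Depth).** *Let $k\ge2$.*

1. *$\Delta_k(1,-1)=1/(2k-1)$.*
2. *For every contrast $c$ on $m\ge3$ arms, $\Delta_k(c)=2^{-\Theta_m(k)}$.*
3. *If $c$ is an integer contrast whose positive entries are $L$ ones, then*
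$$\frac1{1+\frac12k^2L^{k-1}}\le\Delta_k(c)\le\frac1{1+2(L+L^2+\dots+L^{k-1})} .$$

Up to sign, part 3 covers one treatment against $L$ controls and all $\pm1$ factorial contrasts. Theorem 1.1 follows from Theorems 3.2 and 5.1, and Theorem 1.2 from Theorems 4.3 and 4.4. Theorem 5.2 shows that $\Delta_k(c)$ is exactly the threshold for estimation with high probability.

## 2 Preliminaries and Problem Formulation

A *contrast* is a vector $c\in\mathbb R^m$ whose entries are nonzero and sum to zero. Let $V\subset\mathbb R$ be a set of $k$ outcome values. A *population* $\mathbf y$ consists of rows $y_1,\dots,y_n\in V^m$, where $y_{ij}$ is the outcome of individual $i$ under arm $j$. The effect of a row $y$ is $S(y)=c\cdot y$.

**Definition 2.1 (Depth).** For $r\in\mathbb R$ and a distribution $\pi$ on $V^m$, let
$$D(r,\pi)=\min\{\pi(S\le r),\ \pi(S\ge r),\ 1/2\}.$$
We write $D(r,\mathbf y)$ when $\pi$ is the empirical distribution of the rows of $\mathbf y$.

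An estimate $r$ is an $\epsilon$-quantile approximation of the median, in the sense of Addanki and Bhandari, exactly when $D(r,\mathbf y)\ge\frac12-\epsilon$.

**Definition 2.2 (Certified Depth).** For distributions $\eta=(\eta_1,\dots,\eta_m)$ on $V$, let $\mathcal J(\eta)$ be the set of joint distributions with these marginals. Define
$$\Delta(\eta)=\max_r\min_{\pi\in\mathcal J(\eta)}D(r,\pi),\qquad \Delta_k(c)=\inf_{|V|=k}\ \inf_\eta\ \Delta(\eta).$$

### 2.1 The Model of Algorithms

We use the randomized feasible decision trees of Addanki and Bhandari, with $m$ arms. An algorithm knows $V$ and $c$. It reads one entry from each row, choosing the order and the arms adaptively and at random, and then outputs $\hat r\in\mathbb R$. It may ignore some of what it reads. Its *transcript* consists of its random coins and the positions and values of the entries read.

**Definition 2.3 (Minimax Expected Depth).**
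$$E_{n,k}(c)=\inf_{|V|=k}\ \sup_{\text{algorithms}}\ \min_{\mathbf y}\ \mathbb E\,D(\hat r,\mathbf y).$$

The next lemma is their indistinguishability lemma, with the conditional distribution made explicit.

**Lemma 2.4.** *Suppose the rows are drawn independently from $\pi$. The distribution of the transcript depends only on the marginals of $\pi$. Given a transcript in which row $i$ shows the value $x$ on arm $j$, that row has distribution $\pi$ conditioned on coordinate $j$ being $x$.*

*Proof.* Fix the coins. A root-to-leaf path specifies an arm $j_i$ and a value $x_i$ for each $i$. It is followed exactly when $y_{ij_i}=x_i$ for all $i$. Both claims follow from the independence of the rows. ∎

## 3 Lower Bound for All Algorithms

We first state the properties of the hard distributions and deduce the lower bound from them. Each distribution is a sum of pieces, and the less accurate pieces have small mass. We write $|\sigma|$ for the total mass of a measure $\sigma$, and $\Sigma(x)=x_1+\dots+x_m$. Throughout this section, $d=m-1\ge2$.

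**Proposition 3.1 (An Interval of Approximate Centers).** *There are integers $K,R\ge2$, depending only on $m$, with the following property. For every power $Q$ of $R$ there are distributions $\pi_z=\sum_v\pi_{z,v}$ on $\mathbb R^m$, piecewise constant in $z\in[0,1]$, where $v$ ranges over a finite set and each $\pi_{z,v}$ is a nonnegative measure. There are also numbers $\omega_v>0$ and measures $\sigma_{v,j}$, independent of $z$, such that:*

1. *The marginals $\eta_1,\dots,\eta_m$ of $\pi_z$ do not depend on $z$, and each has at most $KQ$ atoms.*
2. *If $\omega_v<1$, then $|\Sigma(x)-z|\le\omega_v$ on the support of $\pi_{z,v}$.*
3. *For each $j$, the $j$th marginal of $\pi_{z,v}$ is at most $\sigma_{v,j}$, and $\sum_v\omega_v|\sigma_{v,j}|\le KQ^{-d}$.*

To use the proposition, we choose $z$ at random. The transcript says nothing about $z$, so the estimate is seldom closer to $z$ than an individual's effect is.

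**Theorem 3.2 (Lower Bound on Expected Rank Error).** *For every $m\ge3$ there is a constant $C_m$ with the following property. For every contrast on $m$ arms and every $k\ge2$, there is a set $V$ of $k$ values such that, for every $n$ and every algorithm, some population satisfies*
$$\mathbb E\,D(\hat r,\mathbf y)\le C_mk^{-d}.$$

*Proof.* Put $C_m=2mK(mKR)^d$. The claim is trivial if $k<mK$. Otherwise let $Q$ be the largest power of $R$ with $mKQ\le k$. Let $V$ be a set of size $k$ that contains $c_j^{-1}\operatorname{supp}\eta_j$ for every $j$.

Draw $z$ uniformly from $[0,1]$, draw $x_1,\dots,x_n$ independently from $\pi_z$, and set $y_{ij}=x_{ij}/c_j$. Individual $i$ then has effect $\Sigma(x_i)$. Counting the effects that are at least $\hat r$ when $\hat r\ge z$, and those that are at most $\hat r$ otherwise, gives
$$D(\hat r,\mathbf y)\le\frac1n\sum_{i=1}^n\mathbf 1\{|\Sigma(x_i)-z|\ge|\hat r-z|\}. \tag{1}$$

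Fix $i$ and condition on the transcript. This fixes $\hat r$, the arm $j$ on which $i$ was observed, and the value $x_{ij}=u$. By Lemma 2.4 and property 1, $z$ is still uniform. Given $z$ as well, $x_i$ has distribution $\pi_z$ conditioned on coordinate $j$ being $u$. The $i$th event in (1) therefore has conditional probability
$$\frac1{\eta_j(u)}\sum_v\int_0^1\pi_{z,v}\big(\{x: x_j=u,\ |\Sigma(x)-z|\ge|\hat r-z|\}\big)\,dz .$$

The integrand is at most $\sigma_{v,j}(u)$. If $\omega_v<1$, it vanishes unless $|\hat r-z|\le\omega_v$. If $\omega_v\ge1$, the whole range of integration has length at most $2\omega_v$. So the conditional probability is at most
$$\Phi_j(u):=\frac2{\eta_j(u)}\sum_v\omega_v\,\sigma_{v,j}(u).$$

Whichever arm was observed, this is at most $\sum_{j=1}^m\Phi_j(x_{ij})$. Since $x_{ij}\sim\eta_j$, property 3 bounds the expectation of this sum by $2mKQ^{-d}$. By (1), the same bound holds for the expected depth on our random population, and hence on some fixed population. Finally, $Q>k/(mKR)$. ∎

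### 3.1 Constructing the Marginals

We need one set of coefficients that works for all grid sizes at once. Let $\alpha_j=2^{(j-1)/d}$ for $1\le j\le d$. The next lemma is a case of classical Diophantine transference [Cassels, 1957, Chapter V], and we include a proof.

**Lemma 3.3.** *There is an integer $A=A(d)\ge1$ such that, for all integers $q\ge1$ and all $z\in[0,1]$, some $s\in(\frac1q\mathbb Z)^d$ satisfies $\|s\|_\infty\le A$ and $|\alpha\cdot s-z|\le Aq^{-d}$.*

*Proof.* The vectors $(q^{d-1}\alpha\cdot p,\ p_2/q,\dots,p_d/q)$, for $p\in\mathbb Z^d$, form a lattice of determinant 1. Suppose $p\ne0$ gives a vector of sup norm at most 1. Then $|p_j|\le q$ for $j\ge2$ and $|p_1|\le1+2(d-1)q$, so $\sum_j\alpha_j|p_j|\le4dq$.

The number $\alpha\cdot p$ is a nonzero algebraic integer in the degree-$d$ field $\mathbb Q(2^{1/d})$. Its images under the $d$ embeddings into $\mathbb C$ have modulus at most $4dq$, and their product is a nonzero integer. Hence $|\alpha\cdot p|\ge(4dq)^{-(d-1)}$. The first minimum of the lattice in the sup norm thus satisfies $\lambda_1\ge(4d)^{-(d-1)}$.

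Minkowski's second theorem says that the successive minima of a lattice of determinant 1 in the sup norm satisfy $\lambda_1\cdots\lambda_d\le1$. So there are $d$ independent lattice vectors of norm at most $(4d)^{(d-1)^2}$. Rounding coordinates with respect to these vectors shows that every point of $\mathbb R^d$ is within $A_0=d(4d)^{(d-1)^2}$ of the lattice.

Apply this to $(q^dz,0,\dots,0)$ and put $s=p/q$. Then $|\alpha\cdot s-z|\le A_0q^{-d}$ and $|s_j|\le A_0$ for $j\ge2$. It follows that $|s_1|\le1+A_0+2(d-1)A_0$. Take $A=2dA_0$. ∎

*Proof of Proposition 3.1.* Set
$$B=3^m,\qquad R=2B,\qquad M=4mABR^d.$$
Counters take values in $T=\{0,\dots,M-1\}^m$. Let $F\subset T$ consist of the points having some coordinate less than $A$ or at least $M-A$. Then
$$\kappa:=\frac{|F|}{|T|}\le\frac{2mA}M=\frac1{2BR^d}. \tag{2}$$
Write $Q=R^\Lambda$. For $0\le\ell\le\Lambda$, let $q_\ell=Q/R^\ell$, and let $G_\ell$ be the set of multiples of $1/q_\ell$ in $[0,1)$.

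The indices $v$ are the nodes of a tree with levels $0,\dots,\Lambda$. Each node $v$ above the last level has a child $vo$ for every nonzero $o\in\{-1,0,1\}^m$. Level $\ell$ thus has at most $B^\ell$ nodes.

A node has an *input arm* $a$ and an *output arm* $b$. We take $(a,b)=(1,2)$ at even levels and $(a,b)=(2,1)$ at odd levels. The output arm of a node is therefore the input arm of its children. Both arms differ from arm $m$.

**Step 1: Reference distributions.** Each node $v$ carries a real number $H_v$ and a finitely supported random variable $\zeta_v$. Put
$$h_v=(\alpha_1,\dots,\alpha_d,H_v)\in\mathbb R^m.$$
At the root, $H_v=\zeta_v=0$. If $v$ has level $\ell$ and output arm $b$, its children carry
$$H_{vo}=M\,h_v\cdot o,\qquad \zeta_{vo}=\alpha_b\,\xi+h_v\cdot t^F+H_{vo}.$$
Here $\xi$ is uniform on $\{0,1/q_\ell,\dots,(R-1)/q_\ell\}$, and $t^F$ is independently uniform on $F$. Every $\zeta_v$ takes at most $RM^m$ values.

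For a node $v$ of level $\ell$, take $w$ uniform on $G_\ell$ and $t$ uniform on $T$, with $w,t,\zeta_v$ independent. Define
$$X_j=\alpha_jw+\mathbf 1\{j=a\}\,\zeta_v+\mathbf 1\{j=b\}\,h_v\cdot t\quad(j\le d),\qquad X_m=-\sum_{j\le d}X_j .$$
Let $\mu_{v,j}$ be the distribution of $X_j$. It has at most $q_\ell RM^{2m}$ atoms. Our marginals will be
$$\eta_j=\frac1Z\sum_v\kappa^{\ell(v)}\mu_{v,j},\qquad Z=\sum_v\kappa^{\ell(v)}\ge1,$$
where $\ell(v)$ is the level of $v$. Nothing so far depends on $z$.

Adding an independent $\xi$ to a uniform point of $G_{\ell+1}$ gives a uniform point of $G_\ell$. So for a non-leaf $v$ of level $\ell$ with output arm $b$,
$$\mu_{vo,b}\ \text{ is the distribution of }\ \alpha_bw+h_v\cdot t^F+H_{vo},\quad\text{with }(w,t^F)\text{ uniform on }G_\ell\times F. \tag{3}$$

**Step 2: Moving the sum to $z$.** Fix $z$. Working down from the root, we give each node a function $f_v:\mathbb R\to[0,1]$ and a random vector $Y^v$. At the root, $f_v=0$. The functions of the children are defined in Step 3.

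Let $v$ be a non-leaf of level $\ell$. Take the first $s$, in lexicographic order, that satisfies Lemma 3.3 for $q_\ell$ and $z$. Sample $w,t,\zeta_v$ as in Step 1, and write
$$w+s_j=u_j+e_j,\qquad u_j\in G_\ell,\quad e_j\in\mathbb Z\qquad(j\le d).$$
Each $u_j$ is uniform on $G_\ell$, and $|e_j|\le A$. Let $e_m=1$ with probability $f_v(\alpha_au_a+\zeta_v)$ and $e_m=0$ otherwise, using a fresh coin. Then $t$ is independent of $(w,\zeta_v,e)$, where $e=(e_1,\dots,e_m)$. Define
$$Y^v_j=\alpha_ju_j+\mathbf 1\{j=a\}(\zeta_v-e_mH_v)+\mathbf 1\{j=b\}\,h_v\cdot(t+e)\quad(j\le d),\qquad Y_m^v=X_m .$$
Since $h_v\cdot e=\sum_{j\le d}\alpha_je_j+e_mH_v$, we have
$$\Sigma(Y^v)=\sum_{j\le d}\alpha_j(u_j+e_j-w)=\alpha\cdot s. \tag{4}$$

At a leaf, start from $X$ and subtract $H_v$ from $X_a$ with probability $f_v(X_a)$. Let $Y^v$ be the result. We make no claim about its sum.

**Step 3: The marginals do not change.** Let $\mathsf T_H$ translate a measure by $H$. For $j\notin\{a,b\}$, the coordinate $Y_j^v$ has distribution $\mu_{v,j}$. At a leaf, this also holds for $j=b$. On the input arm of every node,
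$$\operatorname{law}(Y_a^v)-\mu_{v,a}=\mathsf T_{-H_v}(f_v\mu_{v,a})-f_v\mu_{v,a}. \tag{5}$$
At a non-leaf, this holds because $\alpha_au_a+\zeta_v$ has distribution $\mu_{v,a}$.

Now consider the output arm of a non-leaf. Write $t+e=t'+MO$ with $t'\in T$ and $O\in\{-1,0,1\}^m$. Because $t$ is uniform and independent of $(w,e)$, the pair $(u_b,t')$ is uniform on $G_\ell\times T$. Hence
$$U=\alpha_bu_b+h_v\cdot t'$$
has distribution $\mu_{v,b}$, and $Y_b^v=U+Mh_v\cdot O$. For $o\ne0$, put $\nu_o(x)=\Pr[Y_b^v=x,\ O=o]$. Then
$$\operatorname{law}(Y_b^v)-\mu_{v,b}=\sum_{o\ne0}\big(\nu_o-\mathsf T_{-H_{vo}}\nu_o\big). \tag{6}$$

Since $\|e\|_\infty\le A$, the event $O\ne0$ forces $t'\in F$. By (3),
$$\nu_o(x)\le\Pr[U+H_{vo}=x,\ t'\in F]=\kappa\,\mu_{vo,b}(x).$$
We can therefore define $f_{vo}$, with values in $[0,1]$ and vanishing off the support of $\mu_{vo,b}$, by
$$\nu_o=\kappa\,f_{vo}\,\mu_{vo,b}. \tag{7}$$
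This completes the recursion.

Set $\pi_{z,v}=Z^{-1}\kappa^{\ell(v)}\operatorname{law}(Y^v)$. A child has $\kappa$ times the weight of its parent. By (7), the weighted discrepancy (5) of the child $vo$ cancels the term for $o$ in the weighted discrepancy (6) of $v$. The root has no discrepancy (5), and the leaves have no discrepancy (6). So the marginals of $\pi_z=\sum_v\pi_{z,v}$ are exactly $\eta_1,\dots,\eta_m$.

The construction depends on $z$ only through the shifts $s$. There are finitely many possible shifts, each valid on an interval of values of $z$. Hence the measures are piecewise constant in $z$.

**Step 4: Counting.** As $R=2B$, the number of atoms of $\eta_j$ is at most
$$\sum_\ell B^\ell q_\ell RM^{2m}\le2RM^{2m}Q.$$

Set $\omega_v=Aq_{\ell(v)}^{-d}$. At a leaf, $\omega_v=A\ge1$. At every other node, (4) and Lemma 3.3 give $|\Sigma(Y^v)-z|\le\omega_v$. This is property 2.

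Each $Y_j^v$ is a variable with distribution $\mu_{v,j}$ plus an element of
$$\mathcal H_v=\{-H_v\}\cup\{Mh_v\cdot o:o\in\{-1,0,1\}^m\}.$$
So the $j$th marginal of $\pi_{z,v}$ is at most $\sigma_{v,j}=\kappa^{\ell(v)}\sum_{H\in\mathcal H_v}\mathsf T_H\mu_{v,j}$, which does not depend on $z$. By (2),
$$\sum_v\omega_v|\sigma_{v,j}|\le(B+1)AQ^{-d}\sum_\ell(B\kappa R^d)^\ell\le2(B+1)AQ^{-d}.$$
Properties 1 and 3 follow with $K=\max\{2RM^{2m},\,2(B+1)A\}$. ∎

**Remark 3.4 (Integer Outcomes Suffice).** By induction, $\|h_v\|_\infty\le2(mM)^{\ell(v)}$, so all atoms have magnitude $k^{O_m(1)}$. Round coordinate $j$ to the nearest multiple of $c_j/N$, where $N=\|c\|_1Q^d$. This changes every sum by at most $Q^{-d}\le\omega_v$, so Proposition 3.1 still holds with $\omega_v$ and $K$ doubled. Multiplying all outcomes by $N$ preserves ranks. Thus, for a fixed contrast, the set $V$ in Theorem 3.2 can be taken to consist of integers of polynomial magnitude.

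## 4 Bounds on Certified Depth

We first show that small certified depth is always witnessed by two joint distributions that disagree about a single threshold.

**Lemma 4.1.** *If $\Delta(\eta)<\gamma\le1/2$, there are $r\in\mathbb R$ and $\pi,\pi'\in\mathcal J(\eta)$ with $\pi(S<r)<\gamma$ and $\pi'(S\ge r)<\gamma$.*

*Proof.* Let $r$ be the least element of $S(V^m)$ such that every member of $\mathcal J(\eta)$ gives $\{S\le r\}$ mass at least $\gamma$. Minimality provides $\pi$. If there were no $\pi'$, then $r$ would certify $\Delta(\eta)\ge\gamma$. ∎

Suppose $\{S<r\}$ and $\{S\ge r\}$ are both nonempty. A *score for $r$* is a function $g(y)=\sum_jg_j(y_j)$ on $V^m$ that is at most 0 on the first set and at least 1 on the second. Its *range* is $\max g-\min g$. Addanki and Bhandari bound the width by comparing means of the outcomes, and the next lemma applies their comparison to scores.

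**Lemma 4.2.** *If every such $r$ has a score of range at most $W$, then $\Delta(\eta)\ge1/(W+1)$ for all marginals $\eta$ on $V$.*

*Proof.* Every score has range at least 1, so $\gamma=1/(W+1)\le1/2$. Suppose $\Delta(\eta)<\gamma$. Take $r,\pi,\pi'$ from Lemma 4.1 and a score $g$ for $r$ of range at most $W$. The marginals determine the mean of $g$, so
$$1-\gamma+\gamma\min g<\mathbb E_\pi g=\mathbb E_{\pi'}g<\gamma\max g .$$
This gives $1-\gamma<\gamma W$, a contradiction. ∎

For an integer contrast and $V=\{0,\dots,k-1\}$, a translate of $S$ is a score, and so $\Delta(\eta)\ge1/(1+\|c\|_1(k-1))$. Unevenly spaced values are therefore necessary for our hardness results on these contrasts. With two arms, by the first part of the next theorem, uneven spacing costs nothing in the worst case.

**Theorem 4.3 (Guaranteed Depth).**

1. *$\Delta_k(1,-1)\ge1/(2k-1)$.*
2. *For every contrast, $\Delta_k(c)\ge1/\big(1+2m(m+1)^{mk/2}\big)$.*
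3. *For an integer contrast with $\|c\|_1=2L$, we have $\Delta_k(c)\ge1/\big(1+\frac12k^2L^{k-1}\big)$.*

*Proof.* (1) The values of the two distribution functions cut $[0,1]$ into at most $2k-1$ intervals. One of them, $(p,p')$, has length at least $1/(2k-1)$. On it the two quantile functions are constant, equal to $x_1$ and $x_2$, say. Every $\pi\in\mathcal J(\eta)$ satisfies
$$\pi(S\le x_1-x_2)\ge\pi(y_1\le x_1)-\pi(y_2<x_2)\ge p'-p.$$
The same bound holds for $\pi(S\ge x_1-x_2)$ by symmetry.

(2) The conditions on a score are linear inequalities in the $mk$ unknowns $g_j(x)$. They are feasible, since a suitable affine function of $S$ is a score. Every nonempty polyhedron contains a point obtained by setting some unknowns to zero and solving a nonsingular square system of tight constraints for the others.

Apply Cramer's rule to this system. The denominator is a nonzero integer. Each numerator is the determinant of a $0/1$ matrix of order at most $mk$ with at most $m+1$ ones in each row. Hadamard's inequality gives $|g_j(x)|\le(m+1)^{mk/2}$. Now apply Lemma 4.2.

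(3) We look for a score of the form $\sum_jc_j\phi(y_j)-\theta$. Adding a constant to $\phi$ changes nothing, so the unknowns $(\phi\text{ modulo constants},\theta)$ form a $k$-dimensional space. The feasible polyhedron is nonempty, as before. It contains no line, because $\sum_jc_j\phi(y_j)=\theta$ for all $y$ forces $\phi$ to be constant and $\theta=0$. So it has a vertex, determined by $k$ independent tight constraints with right-hand side $\beta\in\{0,1\}^k$.

At this vertex $\phi$ is not constant. Normalize it to vanish at a point where it is smallest, and drop the corresponding unknown. Cramer's rule gives
$$\max\phi\le\big|\det[\,P\mid\beta\mid\mathbf 1\,]\big|,$$
where the $k\times(k-2)$ matrix $P$ holds the coefficients of the remaining values of $\phi$.

Each row of $P$ is a sum of $L$ vectors, each having at most one $+1$, at most one $-1$, and zeros elsewhere. A square matrix with such vectors as rows is a submatrix of the incidence matrix of a directed graph, so its determinant is $0$ or $\pm1$. By multilinearity, every minor of $P$ of order $k-2$ has absolute value at most $L^{k-2}$.

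Expand the determinant along its last two columns. Only pairs of rows on which $\beta$ differs contribute. There are at most $k^2/4$ such pairs, and each has $2\times2$ minor $\pm1$. Thus $\max\phi\le k^2L^{k-2}/4$. The range of the score is $2L\max\phi$, and Lemma 4.2 finishes the proof. ∎

We now give examples that match these bounds in the exponent. For $L=1$ they are the extremal marginals of Addanki and Bhandari. For $L=2$ they are a truncation of Example 2.6 of Puccetti et al. [2019], adjusted at the ends so that the marginals agree exactly.

**Theorem 4.4 (Hard Marginals for Certified Depth).** *If the positive entries of $c$ are $L$ ones, then $\Delta_k(c)\le1/N$, where $N=1+2(L+\dots+L^{k-1})$. For every contrast on $m\ge3$ arms and $k\ge6$, we have $\Delta_k(c)\le1/(2^{\lfloor k/3\rfloor+1}-3)$.*

*Proof.* Let $x_0=0$, $x_{\ell+1}=Lx_\ell+1$ and $V=\{x_0,\dots,x_{k-1}\}$. Put $p_\ell=2L^{k-1-\ell}$. All arms with negative coefficients will share one value $y_-$, so that $S=y_1+\dots+y_L-Ly_-$. We define two measures of total mass $N$.

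The measure $N\pi$ has:

- for each $\ell\le k-2$, mass $p_\ell$ divided equally among the $L$ points where $y_-=x_\ell$, one positive arm equals $x_{\ell+1}$, and the other positive arms equal 0;
- mass 1 on the point where $y_-=x_{k-1}$ and all positive arms equal 0.

The measure $N\pi'$ has:

- for each $\ell\le k-2$, mass $p_\ell-\mathbf 1\{\ell=0\}$ on the point where all arms equal $x_\ell$;
- mass 1 on each of the two points where all positive arms equal $x_{k-1}$ and $y_-\in\{0,x_{k-1}\}$.

Under both measures, $y_-$ has mass $p_\ell$ at $x_\ell$ for $\ell\le k-2$, and mass 1 at $x_{k-1}$. Under both, each positive arm has mass $p_{\ell-1}/L=p_\ell$ at $x_\ell$ for $1\le\ell\le k-1$, and the rest of its mass at 0. So the marginals agree.

Moreover, $\pi(S=1)=\pi'(S=0)=1-1/N$. Every $r<1$ therefore has depth at most $1/N$ under $\pi$, and every $r\ge1$ has depth at most $1/N$ under $\pi'$.

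For a general contrast, take this example for $(1,1,-2)$ with $\lfloor k/3\rfloor$ values. Map each row $(y_1,y_2,y_-)$ to $(y_1/c_1,\ y_2/c_2,\ -2y_-/c_3,\ 0,\dots,0)$. This preserves the effects and the equality of the marginals, and it uses at most $k$ values. ∎

**Remark 4.5.** With probability at least $1-n/N$, all $n$ rows drawn from $\pi$ have effect exactly 1. With the same probability, all rows drawn from $\pi'$ have effect exactly 0. By Lemma 2.4, deciding with error probability at most $1/3$ whether a *constant* effect is 0 or 1 therefore requires $n=\Omega(L^{k-1})$ individuals.

## 5 Algorithms

In this section we give the algorithms that attain our bounds, first in expectation and then with high probability.

### 5.1 Guessing the Counterfactuals

> **Algorithm Guess**
> 1. Choose an individual $i$ uniformly at random and observe $y_{i1}$.
> 2. Choose $y_2',\dots,y_m'$ independently and uniformly from $V$.
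> 3. Return $c_1y_{i1}+c_2y_2'+\dots+c_my_m'$.

**Theorem 5.1.** *On every population, Guess has expected depth at least $\frac14k^{-(m-1)}$.*

*Proof.* Given $i$, all the guesses are correct with probability $k^{-(m-1)}$. The output is then the effect of $i$. The effect of rank $p$ has depth at least $\min\{u,1-u\}$ for every $u\in[(p-1)/n,\,p/n]$. So the average depth of the $n$ effects is at least $\int_0^1\min\{u,1-u\}\,du=\frac14$. ∎

### 5.2 Attaining the Certified Depth

For high-probability guarantees, the plug-in estimator of Addanki and Bhandari carries over to $m$ arms.

**Theorem 5.2.** *Fix $c$, $k$ and $\gamma\in(0,\frac12]$, and let $n\to\infty$.*

1. *If $\gamma<\Delta_k(c)$, then for every $V$ of size $k$, some algorithm has depth at least $\gamma$ with probability $1-o(1)$, uniformly over populations.*
2. *If $\gamma>\Delta_k(c)$, then for some $V$ of size $k$, every algorithm has depth less than $\gamma$ with probability at least $\frac12-o(1)$ on some population.*

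*Proof.* (1) Assign the arms independently and uniformly. Let $\hat\eta_j$ be the empirical distribution observed on arm $j$, chosen arbitrarily if that arm is empty. Output an $r$ that attains $\Delta(\hat\eta)$.

Let $\eta$ be the marginals of the population and put $\rho=\sum_j\mathrm{TV}(\eta_j,\hat\eta_j)$. By Chebyshev's inequality, $\rho\to0$ in probability, uniformly over populations. Pass coordinate $j$ of a random row through an optimal coupling of $\eta_j$ and $\hat\eta_j$, for every $j$. The result has a distribution in $\mathcal J(\hat\eta)$, and it differs from the original row with probability at most $\rho$. Hence
$$D(r,\mathbf y)\ge\Delta(\hat\eta)-\rho\ge\Delta_k(c)-\rho.$$

(2) Choose $\eta$ with $\Delta(\eta)<\gamma$, and take $r,\pi,\pi'$ from Lemma 4.1. By Lemma 2.4, $\hat r$ has the same distribution whether the rows are drawn from $\pi$ or from $\pi'$.

Suppose $\Pr[\hat r<r]\ge\frac12$, and draw the rows from $\pi$. With probability $1-o(1)$, fewer than $\gamma n$ effects lie below $r$. In that event every $\hat r<r$ has depth less than $\gamma$. If instead $\Pr[\hat r\ge r]\ge\frac12$, argue in the same way with $\pi'$. Averaging gives a fixed population. ∎

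## 6 Conclusion

The guarantee of Addanki and Bhandari holds for any $k$ outcome values when there are two arms, but it does not extend in this generality to any contrast on three or more. There, the depth attainable with high probability is exponentially small, and the best worst-case expected depth has the same order as that of a random guess. Since depth measures distance from both tails, the lower bounds also constrain the estimation of every other fixed quantile.

Our constant $C_m$ is very large, and we have not tried to optimize it. It remains open to find its true size and to close the $O(k^2)$ gap in Theorem 1.2. Another direction is to treat crossover designs, in which each individual is observed under several arms.
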